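# Scrubbing Is Avoidable: Optimal Tie-Breaking in Real-time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent that learns its heuristic as it moves may return to the same states many times, a behavior known as scrubbing. The canonical algorithm, LRTA\*, takes a quadratic number of moves in the worst case, and with unfavorable tie-breaking it scrubs under broad conditions. Favorable tie-breaking has been thought to require knowledge of the domain. In this paper we show that it does not. We give one online tie-breaking schema under which unmodified LRTA\* reaches the goal in fewer than $4|S|$ moves on every undirected unit-cost state space $S$ with any consistent integer heuristic. No heuristic value rises by more than 4, however deep the heuristic depressions are. The constant 4 is optimal among online schemas, even randomized ones, and the optimal constant is 2 when the map is known. We then give a variant whose travel depends on the size of a depression rather than the size of the map. Finally, we show that the restriction on edge costs cannot be dropped: on eight-connected grids with diagonal cost $\sqrt2$, every schema can be forced to make quadratically many moves.

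## 1. Introduction

In real-time heuristic search an agent alternates between a small amount of local planning and a move. LRTA\* (Korf, 1990) does this by stepping to the best-looking neighbor and raising the heuristic value of the state it leaves. Its main weakness appears in heuristic depressions, where the agent may sweep back and forth until it has raised the whole depression to the level of an exit.

Sturtevant and Bulitko (2014, 2016) turned this picture into a lower bound. In a suitable $d$-dimensional space, a depression of depth $\Delta$ has $\Theta(\Delta^d)$ states but costs $\Omega(\Delta^{d+1})$ moves. Their stated problem is to describe the least travel that any LRTA\* agent must incur. Their proof, however, supplies its own unfavorable tie-breaking schema, on the grounds that a favorable one cannot be guaranteed in general. They leave open whether such bounds hold with fewer restrictions. It has therefore remained unclear whether scrubbing is a property of LRTA\* or of the way its ties are broken.

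The main contribution of this paper is to settle this question. In their model, **a single domain-independent tie-breaking schema eliminates systematic scrubbing on all problems.**

The schema is online and real-time. Under it the agent crosses each edge at most twice in each direction, raises each heuristic value by at most 4, and makes fewer than $4|S|$ moves (Theorem 1). Thus an agent can always leave a depression without filling it. We complement this with three further results:

- Every online schema needs $4|S|-O(\log|S|)$ moves on some problem. With a known map the optimal bound is $2|S|$, up to the same additive term (Corollary 1 and Theorem 2).
- A second schema replaces the cost $\Delta^{d+1}$ of a $d$-dimensional depression by $O(\Delta^d)$, independently of the size of the surrounding map (Theorem 3).
- With edge costs $1$ and $\sqrt2$ there are grid maps on which every schema, even one that knows the map, makes $\Omega(|S|^2)$ moves (Theorem 4).

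Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents the schema and proves that it is optimal. Section 5 treats large maps and non-unit costs, and Section 6 concludes.

## 2. Problem Formulation

We use the model of Sturtevant and Bulitko (2016). A *search problem* is a tuple $\mathbf S=(S,E,s_0,s_g,h_0)$, where $(S,E)$ is a finite connected undirected graph, $s_0$ is the start and $s_g\ne s_0$ is the goal. We write $N(s)$ for the neighbors of $s$ and $h^*(s)$ for its distance to the goal. Every edge costs 1 (**Assumption 1**). The initial heuristic $h_0$ takes non-negative integer values (**Assumption 2**). It is consistent: $h_0(s_g)=0$ and $|h_0(u)-h_0(v)|\le1$ on every edge. The agent has lookahead one (**Assumption 3**) and follows Algorithm 1. We measure the number $T$ of moves on the first trial.

```
Algorithm 1: LRTA* with lookahead one
  h ← h0;  s ← s0
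  while s ≠ sg do
      s' ← a state of N(s) with minimum h, chosen by the schema
      h(s) ← 1 + h(s')
      s ← s'
```

A move is *legal* if its destination minimizes $h$ among the neighbors of the current state. A *tie-breaking schema* chooses among the legal moves. It may keep records of its own, but it cannot alter $h$ or make an illegal move. A schema is *online* if it sees only the states visited so far, their neighbor sets, and the heuristic values of these states and neighbors.

Let $T_{\min}(\mathbf S)$ be the least travel over all schemas. An agent *scrubs systematically* on a series of growing problems if $T\in\omega(|S|)$.

It is standard that under every schema the heuristic never decreases and stays consistent, so that $h\le h^*$, and that the goal is reached. Let $s_t$ and $h_t$ be the state and the heuristic at time $t$. Move $t$ raises the heuristic by $1+h_{t+1}(s_{t+1})-h_t(s_t)$. Summing over $t$ gives

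$$T=h_0(s_0)+\sum_{s\in S}\big(h_T(s)-h_0(s)\big). \tag{1}$$

## 3. Related Work

Equation (1) yields the classical bound $T\le h_0(s_0)+\sum_s(h^*(s)-h_0(s))\in O(|S|^2)$ (Ishida & Korf, 1991; Koenig & Simmons, 1996). The quadratic bound is attained with unfavorable ties (Edelkamp & Schrödl, 2012). We know of no earlier schema with a subquadratic guarantee on all problems.

The closest work is that of Sturtevant and Bulitko (2016). Their Assumption 4 fixes a schema that backtracks whenever learning would make the heuristic increase along the agent's route. They also give a path on which ties toward the goal avoid scrubbing. They then test a general rule that breaks ties away from the start, and find that it still scrubs. Our results do not contradict their theorem. They show that its conclusion depends on Assumption 4.

Other work reduces revisits by changing the algorithm. FALCONS (Furcy & Koenig, 2000) and depression avoidance (Hernández & Baier, 2012) change the choice of move, and weighted variants change the values (Rivera, Baier, & Hernández, 2015). VECA obtains a linear guarantee by restricting the edges that a heuristic strategy may use (Smirnov, Koenig, Veloso, & Simmons, 1996). EDA\* replaces value iteration by depth-first searches with growing thresholds (Sharon, Felner, & Sturtevant, 2014). Plain depth-first search needs fewer than $2|S|$ moves, but most of its executions are not legal for LRTA\*.

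In graph search with predictions, Banerjee, Cohen-Addad, Gupta, and Li (2023) bound the travel on unknown trees using the number of wrong heuristic values. DePavia, Tani, and Vakilian (2024) bound it on general graphs using the magnitude of the errors. Those agents may move freely.

We borrow three ideas. When adjacent heuristic values always differ, an update of LRTA\* reverses all edges at a sink, as in link reversal (Gafni & Bertsekas, 1981). We schedule work with the counters of topological sorting (Kahn, 1962). In Section 5.1 we double a threshold, as EDA\* does.

## 4. Our Analysis

We construct a walk that visits every state and is a legal execution of Algorithm 1. Assumptions 1–3 are in force throughout this section.

### 4.1 Intuition

Consider a corridor $x_0,x_1,\dots$ along which $h_0$ increases by one at each step. If ties always go toward $x_0$, the agent keeps returning to the bottom and the climb takes quadratic time. But the walk

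$$x_0,\ x_1,x_0,x_1,\ x_2,x_1,x_2,\ x_3,x_2,x_3,\ \dots$$

is also legal. It raises each state twice, by 2 each time. The slope is translated upward and is never flattened.

In a general graph the agent can climb out of a state only after raising everything below it, and it has no choice but to descend while a descent is available. Suppose it suspends its work at a state $v$ in order to raise the states below $v$, and explores upward from one of them. A forced descent may then bring it back to $v$ by another route. It now has unfinished work in two places, and reaching both may require raising a large region again.

The remedy is to give the two raises different roles. The first is a probe that only goes downward or sideways. Such a probe always returns to its origin, and it reveals which newly seen states lie above unfinished work. The second raise explores upward, and uses this information to postpone the states that are not yet safe.

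### 4.2 Analysis Overview

Section 4.3 defines the walk, which we call a *sweep*, as a recursive procedure. Section 4.4 shows that the recursion never runs into itself, and Section 4.5 shows that it reaches every state. Neither step refers to learned values. Section 4.6 shows that every move is legal, so that the sweep is a tie-breaking schema. Sections 4.7 and 4.8 derive the upper and lower bounds.

### 4.3 The Sweep

A neighbor $u$ of $v$ is *lower*, *level* or *upper* according to whether $h_0(u)-h_0(v)$ is $-1$, $0$ or $1$. These terms always refer to the initial heuristic. A *plateau* is a connected component of the graph formed by all states and the level edges. We write $[v]$ for the plateau of $v$.

The sweep is Algorithm 2. The instruction `visit Lift(u,k)` means: move to $u$, run Lift$(u,k)$, and move back. Each plateau has one counter, initially zero, and `count[v]` denotes the counter of $[v]$.

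```
Algorithm 2: The sweep
 1  Lift(s0,1), as probe 0
 2  Lift(s0,2)

    procedure Lift(v,k)
 3    declare v k-open
 4    for each lower neighbor u of v do
 5        if u is not k-closed then visit Lift(u,k)
 6        if k = 1 and [ (p(u) < p(v) and u is not 2-closed)
                      or (p(u) = p(v) and count[u] > 0) ] then
              record that u holds v;  count[v] ← count[v] + 1
 7    if k = 2 then for each upper neighbor u of v do
 8        if u is not 1-closed then visit Lift(u,1), as a new probe
 9    for each level neighbor u of v do
10        if u is k-new then visit Lift(u,k)
11    declare v k-closed
12    if k = 2 then for each u that v holds do
13        count[u] ← count[u] − 1
14        if count[u] = 0 then visit Lift(u,2)
```

The call Lift$(v,k)$ belongs to *round* $k$. In each round a state is first *$k$-new*, then *$k$-open*, then *$k$-closed*. Every state counts as 0-closed. A call is *active* until it returns, and the active calls form a chain.

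A *probe* is a call made in line 1 or 8, together with all calls nested in it. A probe contains only round-1 calls, so probes do not overlap in time. They are numbered in order, and $p(v)$ is the number of the probe that runs Lift$(v,1)$. Such a state $v$ is *explored*.

For the analysis we let the sweep run to completion, treating the goal like any other state. The agent follows it only until the first arrival at $s_g$.

### 4.4 Each Plateau is Entered Once per Round

A call Lift$(v,k)$ *enters* $[v]$ in round $k$ if it is not made by line 10. We use the following observation repeatedly.

> **(★)** As long as a plateau has been entered only once in round $k$, lines 9–10 perform an ordinary depth-first search of it. Each of its states gets one round-$k$ call, its active round-$k$ calls are consecutive in the chain, and all its states are $k$-closed when the entering call returns.

In particular, a call to a state that is not $k$-closed can be a second entry only if the first entering call is still active.

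**Lemma 1 (Probes)** No plateau is entered twice in round 1. When a probe ends, all explored states are 1-closed, and so are their lower and level neighbors.

**Proof.** Line 8 is executed when no round-1 call is active. Within a probe, $h_0$ does not increase along the chain of calls. Hence the target of line 5 has smaller $h_0$ than the state of every active round-1 call. By (★), neither line makes a second entry. The last statement follows from lines 4–5 and 9–11. $\square$

Thus $p$ is constant on each plateau, and $p(u)\le p(v)$ whenever $u$ is a lower neighbor of an explored state $v$.

Call a plateau *dependent* if one of its states is ever given a holder, and *free* otherwise. When line 6 examines $u$, all of $[u]$ is 1-closed, and no counter decreases during a probe. The second test in line 6 therefore says that $p(u)=p(v)$ and $[u]$ is dependent.

Probe 0 creates no holds, so $[s_0]$ is free. The first plateau of every later probe is dependent, because the state from which the probe started is not yet 2-closed and holds the probe's first state.

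**Lemma 2 (No Re-entry)** In round 2:

(a) if Lift$(v,2)$ calls $u$ in line 5, then $[u]$ is free and $p(u)=p(v)$;

(b) if it calls $u$ in line 14, then $[u]$ is dependent and $p(u)\ge p(v)$, with strict inequality if $[v]$ is free;

(c) no plateau is entered twice.

**Proof.** Part (b) is immediate from line 6.

We prove (a) by induction over the calls. Since $[s_0]$ is free, the induction hypothesis implies that a dependent plateau can have been entered only through line 14. At that moment its counter was zero, so all its holders were 2-closed. Hence all holders of $v$, if it has any, are 2-closed. The state $u$ is not 2-closed, so it does not hold $v$. It was also not 2-closed when line 6 examined this edge. Both tests in that line failed, which means that $p(u)=p(v)$ and $[u]$ is free.

For (c), the counter of a dependent plateau only decreases once its probe has ended. It reaches zero at most once, so the plateau is entered at most once.

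Now suppose Lift$(v,2)$ makes a second entry into a free plateau $F$. It does so in line 5, and by (★) the first call entering $F$ is still active. The chain from that call to Lift$(v,2)$ consists of round-2 calls. By (a) and (b), $p$ never decreases along this chain and has the same value at both ends. So $p$ is constant along it.

By (b), a call in a free plateau can be followed by a call with the same $p$ only through line 5 or line 10. In both cases the next call is again in a free plateau, and $h_0$ does not increase. By induction along the chain, $h_0(v)$ is at most the value of $h_0$ on $F$. But $F$ contains a lower neighbor of $v$, a contradiction. $\square$

Consequently each state has at most one call per round, and the target of every round-$k$ call is $k$-new and $(k-1)$-closed. Moreover, no state has two active calls at once, because its probe ends before its round-2 call begins.

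### 4.5 Every State is Reached

We next show that no postponed state waits forever.

**Lemma 3 (Coverage)** The sweep terminates with every state 2-closed.

**Proof.** There are at most $2|S|$ calls, so the sweep terminates. Suppose some explored plateau is never entered in round 2, and consider the earliest probe that contains one.

We claim that every dependent plateau of this probe is entered. Otherwise take one that is not, with $h_0$ as small as possible. Each of its holders lies in an earlier probe, or in a dependent plateau of this probe with smaller $h_0$. Each holder therefore runs its round-2 call and executes line 13. The counter reaches zero and the plateau is entered, which proves the claim.

So the first plateau of the probe is entered, since it is either dependent or $[s_0]$. By lines 4–5 and 9–10, the final set of 2-closed states contains the lower and level neighbors of its members. Every state of the probe is reached from its first state by steps to lower or level neighbors. Hence the whole probe becomes 2-closed, a contradiction.

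Thus every explored state becomes 2-closed, and by lines 7–8 its upper neighbors are explored. With Lemma 1, the explored set contains all neighbors of its members. It is therefore all of $S$. $\square$

### 4.6 Every Move is Legal

We now apply the update of Algorithm 1 at each move of the sweep.

**Lemma 4 (Legality)** Let $a=h_0(v)+2(k-1)$. Every move out of $v$ made by Lift$(v,k)$, including the move back to its caller, is legal. It sets

$$h(v)=\begin{cases}a&\text{in lines 5 and 8,}\\ a+1&\text{in line 10,}\\ a+2&\text{in line 14 and on the move back.}\end{cases} \tag{2}$$

**Proof.** We use induction over the moves. Applied to the earlier moves, (2) gives two facts about every state $w$ other than the current one, for $j\in\{0,1,2\}$ and $j\in\{1,2\}$ respectively:

- **(I)** If $w$ is $j$-closed, then $h(w)\ge h_0(w)+2j$.
- **(II)** If $w$ is $j$-new and $(j-1)$-closed, then $h(w)=h_0(w)+2(j-1)$.

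The call Lift$(s_0,1)$ has no move back, but this is no exception. It is followed at once by Lift$(s_0,2)$, every move of which leaves $h(s_0)\ge h_0(s_0)+2$.

During Lift$(v,k)$ all lower and level neighbors of $v$ are $(k-1)$-closed. By (I), lower neighbors have $h\ge a-1$ and level neighbors have $h\ge a$. Upper neighbors have $h\ge h_0(v)+1\ge a-1$.

*Lines 5 and 8.* By (II) the target of line 5 has value $h_0(v)-1+2(k-1)=a-1$. In line 8 we have $k=2$, and the target has value $h_0(v)+1=a-1$. In both cases this is the minimum over $N(v)$, and the update gives $h(v)=a$.

*Line 10.* By now the lower neighbors are $k$-closed and the upper neighbors are $(k-1)$-closed. By (I) all of them have $h\ge a+1$. The target has value $a$ by (II). This is the minimum, and the update gives $h(v)=a+1$.

*Line 14 and the move back.* No level neighbor is $k$-new any more. A $k$-closed one has $h\ge a+2$. By (★), a $k$-open one is waiting in its own line 10, and so has value $a+1$. Thus every neighbor has $h\ge a+1$, and it suffices to show that the destination has value exactly $a+1$.

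The target of line 14 is an upper neighbor, with value $h_0(v)+3=a+1$ by (II). For the move back, (II) shows that the caller moved to $v$ when $h(v)=a$. That move set the caller's value to $a+1$. The caller has not been visited since, because no state has two active calls. In both cases the move is legal and gives $h(v)=a+2$. $\square$

### 4.7 Travel is Linear

**Theorem 1 (Scrubbing is Avoidable)** The sweep is an online tie-breaking schema for Algorithm 1. On every problem satisfying Assumptions 1–3, it raises each heuristic value by at most 4 and crosses each edge at most twice in each direction. At any time at which the agent has visited $n$ distinct states, it has made at most $4(n-1)$ moves. The total travel satisfies

$$T\le 4|S|-7\qquad\text{and}\qquad T\le h_0(s_0)+\sum_{s\in S}\min\{4,\ h^*(s)-h_0(s)\}. \tag{3}$$

Choosing a move out of $s$ takes $O(|N(s)|)$ time.

**Proof.** By Lemma 4 the sweep is a legal execution with $h\le h_0+4$, and by Lemma 3 it reaches the goal.

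Each move starts or ends a call at a state other than $s_0$. Each state has at most two calls, which gives the bound $4(n-1)$. The goal accounts for only one move, so $T\le4(|S|-2)+1$. In each round the edges from callers to their targets form a tree, which gives the bound for each edge. The second inequality in (3) follows from (1).

Algorithm 2 examines only visited states and their neighbors, so it is online. To implement it, store at each state its initial value, status, probe number, caller and loop position. Store one bit per edge for the holds. Keep the counter of a plateau at the state where it was entered in round 1, and pass a pointer to that state along the calls of line 10. Between two moves the procedure scans the neighbors of the current state a constant number of times. $\square$

For example, on the $n\times n$ corner map, where the schema of Sturtevant and Bulitko (2016) takes $\Omega(n^3)$ moves, the sweep takes fewer than $4n^2$.

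The probes serve only to gather information. If the map is known, they need not be walked.

**Corollary 1 (Known Map)** Every problem satisfying Assumptions 1–3 has $T_{\min}(\mathbf S)\le2|S|-3$.

**Proof.** Simulate the probes without moving, and walk only the round-2 calls. We repeat the induction of Lemma 4 with $a=h_0(v)$. Apart from the current state, a 2-new state now has value $h_0$ and a 2-closed state has value $h_0+2$. Upper neighbors of $v$ always have $h\ge a+1$. The targets of lines 5, 10 and 14 have values $a-1$, $a$ and $a+1$, and the caller has value $a+1$. As before, each is a minimum when the move is made. Each state now accounts for one call, so $T\le2(|S|-2)+1$. $\square$

### 4.8 Both Constants are Optimal

We now show that an online schema cannot avoid the second round.

Suppose a problem has no level edges. By induction, adjacent values of $h$ then differ by exactly 1 at all times. The agent moves to a neighbor of smaller $h$, without learning, if there is one. Otherwise it *raises* its state by 2. Let $r(s)$ count the raises of $s$. If $u$ is a lower neighbor of $v$, consistency gives

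$$r(v)\le r(u)\le r(v)+1. \tag{4}$$

Two rules follow.

- **(Up)** After a move from $u$ to an upper neighbor $v$ we have $r(u)=r(v)+1$. So moving up into a state that has been raised requires a second raise of $u$.
- **(Down)** From an unraised state the agent must move to an unraised lower neighbor if one exists. Otherwise the state is raised as the agent leaves.

Our *gadget* is the following tree on ten states, with base $Q$.

| $h_0-h_0(Q)$ | States | Edges to lower neighbors |
|---|---|---|
| 0 | $Q$ | |
| 1 | $A,\ A'$ | $QA,\ QA'$ |
| 2 | $B,\ C,\ B',\ C'$ | $AB,\ AC,\ A'B',\ A'C'$ |
| 3 | $D,\ D'$ | $CD,\ C'D'$ |
| 4 | $Z$ | $D'Z$ |

A *variant* of the gadget specifies three things:

- whether each of the optional edges $A'C$ and $DZ$ is present;
- which one of $B$, $B'$, $Z$ has an additional upper neighbor, called the *exit*;
- how nine fixed names are assigned to the states other than $Q$.

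The number $M$ of variants is a constant. The rest of the graph is attached only through $Q$ and the exit, and the goal lies beyond the exit.

**Lemma 5 (Forced Second Raise)** Fix a deterministic online schema and its history before it first arrives at $Q$. In some variant, a state of the gadget is raised twice by the time the agent reaches the exit.

**Proof.** Suppose this happens in no variant. By (Up), the agent then never moves up a gadget edge into a raised state. We choose the variant as the agent proceeds. This is possible because an optional edge, or the edge to the exit, is seen only when one of its ends is visited.

Consider the first move from $Q$ to an upper neighbor, and name that neighbor $A$. Then $Q$ has been raised, and $A$ is raised as the agent leaves it. If the agent returns to $Q$, omit both optional edges and put the exit above $B$. The agent cannot enter $A$ again, so it cannot reach the exit.

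So the agent moves to an upper neighbor of $A$, which we name $C$. Include $A'C$. By (Down) the agent moves to $A'$, which is raised as the agent leaves it. From now on both $A$ and $A'$ are raised, so an agent that returns to $Q$ cannot reach the exit. Two possibilities remain.

1. The agent moves from $A'$ back to $C$. In this case omit $DZ$.
2. The agent moves to an unvisited upper neighbor, which we name $C'$. Suppose it turns back at $C'$, or at the next state $D'$. Then that state has been raised and cannot be entered from below again. Omitting $DZ$ and putting the exit above $Z$ makes the exit unreachable. So the agent continues to $Z$. Include $DZ$. By (Down) it moves to $D$ and then to $C$.

In both cases the agent is at $C$, which is raised as it leaves, and it has visited neither $B$ nor $B'$. It cannot tell an exit above $B$ from an exit above $B'$ until it visits one of them. Put the exit above the one it does not visit first. The one it does visit is then a leaf, and is raised as the agent leaves it.

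If this leaf is $B$, the agent returns to $A$. Both upper neighbors of $A$ are raised, so it must go to $Q$. If the leaf is $B'$, the agent returns to $A'$, whose upper neighbors $B'$ and $C$ are raised. The third upper neighbor $C'$ is raised in case 2, and in case 1 it leads only to the dead end $C',D',Z$. So again the only way on is through $Q$. In either event the exit cannot be reached, a contradiction. $\square$

**Theorem 2 (Optimality)** For all sufficiently large $n$ there is a distribution over problems that satisfy Assumptions 1–3 and have at most $n$ states and maximum degree 4, such that:

(a) every problem in it has $T_{\min}\ge2n-O(\log n)$;

(b) every online schema has expected travel at least $4n-O(\log n)$, even with randomization and unlimited memory.

**Proof.** Let $m=\lceil M\ln n\rceil$ and $H=\lceil\log_2n\rceil+1$. The *pool* is a balanced binary tree with $n-15m-H$ states and root $s_0=Q_1$. A pool state at depth $i$ has $h_0=H-i$.

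Attach $m$ gadgets in series. Gadget $i$ has base $Q_i$, exit $Q_{i+1}$, its own set of names, and an independent uniformly random variant. From $Q_{m+1}$ a path descends by 1 at each step to the goal. The gadgets add $10m$ states and the path adds at most $H+5m$. The heuristic is consistent and there are no level edges.

From every pool state there is an ascending path to every gadget state. By (4), each pool state is therefore raised at least as often as any gadget state. The agent must move up from $Q_1$, so each pool state is raised at least once. Equation (1) gives (a).

For (b), fix the random choices of the schema. Its run before the first arrival at $Q_i$ depends only on the first $i-1$ variants. Given those variants, Lemma 5 shows that gadget $i$ causes a second raise by the time $Q_{i+1}$ is reached with probability at least $1/M$. So with probability at least $1-(1-1/M)^m\ge1-1/n$, some gadget state is raised twice. Every pool state then learns at least 4, and (1) gives $T\ge4(n-15m-H)$. Averaging over the random choices proves (b). $\square$

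## 5. Generalizing the Theory

We first sharpen the upper bound for maps that are much larger than their depressions. We then relax the assumption of unit edge costs.

### 5.1 Depressions in Large Maps

A sweep may climb far above the lowest exit of a depression and explore distant parts of the map. We prevent this with a *cap*, an integer $K>h_0(s_0)$. States with $h_0=K$ form the *rim*, and they will be raised in round 1 only.

The *capped sweep* is Algorithm 2 with one change. If the state $u$ in line 8 is on the rim and is not 1-closed, we visit Rim$(u,m)$ in place of starting a probe. Here $m$ is the number of the latest probe.

```
Algorithm 3: procedure Rim(z,m)
R1  declare z 1-open
R2  for each lower neighbor u of z do
R3      if u is not 1-closed then visit Lift(u,1), as a new probe
R4      if p(u) > m and [u] has not been entered in round 2 then
            record that z holds u;  count[u] ← count[u] + 1
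R5  for each level neighbor u of z do
        if u is 1-new then visit Rim(u,m)
R6  declare z 1-closed
R7  for each u that z holds do
        count[u] ← count[u] − 1
        if count[u] = 0 then visit Lift(u,2)
```

**Lemma 6 (Capped Sweep)** Let $V$ be the component of $s_0$ in the subgraph induced by $\{s:h_0(s)\le K\}$. The capped sweep is legal, visits exactly $V$, and ends at $s_0$. It raises the rim states of $V$ by 2, the start by at most 4, and the other states of $V$ by 4.

**Proof.** No call targets a state above the rim, so the agent stays in $V$. We follow the steps of Section 4.

*Probes.* Probes start below the rim and so contain no rim states. Line R3, like line 8, runs when no probe is active. Hence Lemma 1 holds for the plateaus below the rim.

A plateau at height $K-1$ is always the first plateau of its probe. Unless it is $[s_0]$, which fails the test $p(u)>m$, it receives a holder during that probe or in line R4 immediately afterwards. Thus the first plateau of each probe after probe 0 is still dependent, and R4 does not affect the tests in line 6. No counter is incremented after its plateau has been entered in round 2. So each counter is still decremented to zero at most once.

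*No re-entry.* Give the call Lift$(v,2)$ the number $p(v)$, and the call Rim$(z,m)$ the number $m+\frac12$. The number increases strictly from a Lift call to a Rim call, by the choice of $m$. It is unchanged in R5, and it increases strictly in R7 by the test in R4.

Line R7, like line 14, enters only dependent plateaus whose counter is zero. Parts (a) and (b) of Lemma 2 therefore hold as before, and the numbers never decrease along the active Rim and round-2 calls. The chain in the proof of part (c) has constant number, so it contains no Rim call. That proof is unchanged.

*Each rim state is called once.* Line R5 calls only 1-new states. We must show that line 8 of Lift$(v,2)$ never meets a 1-open rim state $z$. If it did, Rim$(z,m)$ would be active and waiting in R5, and so $p(v)>m$. That call has already executed R4 with $u=v$.

If $[v]$ had not been entered in round 2 at that time, then $z$ holds $v$ and has not yet reached R7. So $[v]$ cannot have been entered since, which is false. If $[v]$ had been entered, then its entering call, being still active, precedes Rim$(z,m)$ in the chain. This gives $p(v)\le m$, which is also false.

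*Coverage.* Every Rim call returns, so every hold created in R4 is released. The proof of Lemma 3 then shows that each explored state below the rim becomes 2-closed, and hence that all its neighbors are visited. The lower and level neighbors of a visited rim state are visited by R3 and R5. So all of $V$ is visited.

*Legality.* Extend the induction of Lemma 4 to Rim$(z,m)$, with $k=1$ and $a=K$. Lines R3 and R5 behave as lines 5 and 10. After R5, any 1-open level neighbor is waiting in its own line R5, because a probe contains no Rim calls. It therefore has value $a+1$, and all neighbors of $z$ have $h\ge a+1$. By (II) the target of R7 has value $(K-1)+2=a+1$. The caller also has value $a+1$. These moves are legal and set $h(z)=K+2$. The final values of the other states follow from (2). $\square$

Let $R(x)$ be the component of $s_0$ in the subgraph induced by $\{s:h_0(s)\le h_0(s_0)+x\}$. Let $W(x)$ be the number of states of $R(x)$ with $h_0(s)<h^*(s)$. Let $\Delta$ be the least integer $x\ge1$ with $s_g\in R(x)$. Thus $\Delta$ measures the climb from the start to the lowest pass that leads to the goal.

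**Theorem 3 (Travel Bounded by the Depression)** There is an online schema, using $O(|N(s)|)$ time per move, such that on every problem satisfying Assumptions 1–3,

$$T\le h_0(s_0)+4\sum_{j=0}^{\lceil\log_2\Delta\rceil}W(2^j+4j). \tag{5}$$

In particular, if $W(x)\le\gamma x^d$ for all $x\ge1$ and a fixed $d\ge1$, then $T\le h_0(s_0)+O(\gamma\Delta^d)$.

**Proof.** Run capped sweeps $j=0,1,\dots$ one after another. Sweep $j$ has cap $K_j=h_0(s_0)+4j+2^j$ and uses a heuristic $g_j$ in the role of $h_0$. Set $g_0=h_0$. Obtain $g_{j+1}$ from $g_j$ by adding 2 at the rim states that sweep $j$ visits and 4 at the other states that it visits.

Adjacent values of $g_{j+1}$ differ by at most 1. Indeed, the increments differ only across edges between a visited rim state and its lower or upper neighbors, and these states get the values $K_j+2$, $K_j+3$ and $K_j+1$ respectively. By Lemma 6, $g_{j+1}$ equals the stored heuristic at the end of sweep $j$, except possibly at $s_0$. That exception is harmless, since Algorithm 1 overwrites the value of the current state without reading it.

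We have $h_0\le g_j\le h_0+4j$ and $g_j(s_0)<K_j$. Hence the set $V_j$ visited by a complete sweep $j$ satisfies

$$R(2^j)\subseteq V_j\subseteq R(2^j+4j).$$

So the goal is reached no later than sweep $\lceil\log_2\Delta\rceil$. A state learns at most 4 times the number of sweeps that visit it, and it learns nothing if $h_0(s)=h^*(s)$. Equation (1) now gives (5). Since $2^j+4j\le3\cdot2^j$, the last claim follows by summing a geometric series.

For the time bound, tag each record with its sweep number and reset it when it is first read in a new sweep. $\square$

### 5.2 Non-unit Edge Costs

With general costs $c$, LRTA\* moves to a neighbor $s'$ minimizing $c(s,s')+h(s')$ and assigns this value to $h(s)$. The heuristic again stays consistent. Sturtevant and Bulitko (2016) show that non-unit costs sometimes let the agent climb without scrubbing. We show that they can also force scrubbing, with no assumption about ties.

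We use eight-connected grids in which vacant cells are adjacent whenever they share a side or a corner. Cardinal moves cost 1 and diagonal moves cost $\sqrt2$. The heuristic $h_0$ is the octile distance to the goal.

**Theorem 4 (Scrubbing Under Every Schema)** For each $m\ge1$ there is such a grid map with $5m+9$ states on which LRTA\* with lookahead one makes at least $m(m+1)/2$ moves under every tie-breaking schema.

**Proof.** The vacant cells are:

- the corridor $x_i=(i+2,\ \lfloor i/2\rfloor+2)$ for $0\le i\le2m$;
- the cell $(2m+3,\ m+2)$;
- the column $(2m+4,\ y)$ for $0\le y\le m+2$;
- the row $(x,0)$ for $0\le x\le 2m+3$.

The start is $x_0$ and the goal is $(0,0)$. Each edge $x_ix_{i+1}$ is a bridge that separates the start from the goal. Its cost $c_i$ is 1 for even $i$ and $\sqrt2$ for odd $i$. On the corridor $h_0(x,y)=x+(\sqrt2-1)y$, so $h_0(x_{i+1})=h_0(x_i)+c_i$.

Let $n_i\ge1$ be the number of moves from $x_i$ to $x_{i+1}$. The first of them sets $h(x_i)=h_0(x_i)+2c_i$. Crossings of a bridge alternate in direction, and the value at one end does not change while the agent is on the other side. So a backward crossing sets $h(x_{i+1})=c_i+h(x_i)$, and the next forward crossing leaves $h(x_i)$ exactly $2c_i$ higher than the previous one did. The last crossing is forward. Hence

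$$h_T(x_i)-h_0(x_i)=2c_in_i\qquad(0\le i<2m).$$

Consistency gives $h_T(x_{i+1})\le h_T(x_i)+c_i$, so $c_in_i$ is non-increasing in $i$. For $0\le j\le m-2$ this says

$$n_{2j}\ \ge\ \sqrt2\,n_{2j+1}\ \ge\ n_{2j+2}.$$

The middle term is irrational and the outer terms are integers, so $n_{2j}\ge n_{2j+2}+1$. Therefore $n_{2j}\ge m-j$ for $0\le j<m$. Summing over $j$ completes the proof. $\square$

### 5.3 Discussion

Under unit costs, Assumption 2 can always be arranged. If $h_0$ is consistent, then so is $\lceil h_0\rceil$, and it is at least as accurate. With other costs, an agent can sidestep Theorem 4 by treating all edges as unit edges and starting from $\lceil h_0/c_{\max}\rceil$, where $c_{\max}$ is the largest cost. It then makes fewer than $4|S|$ moves, although what it learns are bounds on numbers of moves rather than on costs.

The only record that the sweep accesses outside the current neighborhood is the shared counter of a plateau. If there are no level edges, every plateau is a single state and the schema is entirely local. This holds for Manhattan distance on four-connected grids and on sliding-tile puzzles.

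Our bounds concern the first trial. They do not affect the lower bound of Sturtevant and Bulitko (2016) on travel until convergence, which does not depend on ties. They are also worst-case guarantees, and we have not evaluated the schemas experimentally.

## 6. Conclusions

We have determined how well LRTA\* can do on its first trial in unit-cost state spaces. The optimal worst-case travel is $4|S|$ with online tie-breaking and $2|S|$ with a known map, each up to an additive $O(\log|S|)$. The agent never has to raise a heuristic value by more than 4, so the depth of a depression does not force repeated learning. With edge costs $1$ and $\sqrt2$, quadratic travel can be unavoidable.

Two questions remain open. The proof of Theorem 4 uses the irrationality of $\sqrt2$, and we do not know whether a linear schema exists for every fixed set of rational costs, such as $\{1,1.5\}$. We also do not know whether Theorem 1 extends to LSS-LRTA\* (Koenig & Sun, 2009) with larger lookahead, which may raise states that the schema would prefer to leave untouched.
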